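# A short proof of the asymptotic relations between singular and constrained control problems of one-dimensional diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lempa and Saarinen established eight limits that link the optimal thresholds and values of four control problems for a one-dimensional diffusion. The control is either singular or confined to Poisson arrival times, and the criterion is either discounted or ergodic. We derive all eight limits from one fact: each threshold minimizes a weighted average of the net cost rate, and this average is continuous in the discount rate and the Poisson intensity. Like the original proof, ours starts from the known solutions with interior thresholds. It assumes natural boundaries, a unimodal net cost rate and integrability, together with the usual conditions at the lower boundary for the ergodic problems. Recurrence is not needed, and the two parameters may pass to their limits together.

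*2010 Mathematics Subject Classification:* 93E20, 49N25, 60J60

## 1. Introduction

A controller who pushes a one-dimensional diffusion downwards at a proportional cost may face two kinds of problems:

- (A) singular problems, in which the control is available at all times;
- (B) constrained problems, in which it is available only when an independent Poisson process of rate $\lambda$ jumps.

Either kind can be posed with a discount rate $r>0$ or with an ergodic criterion. Lempa and Saarinen [9, Propositions 2 and 3] compared the threshold solutions of these four problems. They showed that the thresholds and values in (B) tend to those in (A) as $\lambda\to\infty$. For recurrent diffusions they also showed that the discounted thresholds, and $r$ times the discounted values, tend to their ergodic counterparts as $r\to0$. Their proof takes the eight limits one at a time. Three are quoted from [3, 10], and the others rest on resolvent identities and rearrangements of the explicit solutions.

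Abelian limits in singular control go back to Karatzas [6]. Saarinen [12] has recently proved one for singular problems without running cost, assuming neither unimodality nor recurrence. Problems of type (B) were solved in [13, 8, 10]. Their high-intensity limit is studied for two-sided control in [11], and its analogue in optimal stopping in [7].

The contribution of this note is a single argument for all eight limits. We label the problems by $p=(r,\lambda)$, where $r=0$ means ergodic and $\lambda=\infty$ means singular, and attach to each $p$ one ratio of integrals $C_p$. This function decreases up to the optimal threshold and increases after it, and dominated convergence makes it continuous in $p$. Hence its minimizer and its minimum converge, and one inequality transfers this to the value functions. The setting is that of [9]: natural boundaries, a unimodal and integrable net cost rate, threshold solutions inside the state space and, for $r=0$, conditions at the lower boundary. From the control literature we use only the solutions of the four problems for fixed parameters.

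Several ingredients have earlier sources. Limits of ratios of fundamental solutions are read off from hitting times in [9]. For $p=(0,\infty)$ the function $C_p$ is the familiar average cost of a reflecting barrier; see [3, 12], and [10, Lemma 2] for its shape. The ergodic constrained threshold is described in [10] as the crossing point of two one-sided averages, and uniqueness is deduced there from the direction of crossing. Splitting $rV$ into its value at the threshold and a vanishing remainder follows [3]. The step added here is to merge the two one-sided averages into one, which does not degenerate at $\lambda=\infty$.

Section 2 fixes the dynamics, and Section 3 recalls the control problems. The limits are proved in Section 4, and Section 5 gives an example.

## 2. Underlying dynamics

Let $X$ be a diffusion on $\mathcal I=(l,u)$, where $-\infty\le l<u\le\infty$, satisfying
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t .$$
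The coefficients $\mu$ and $\sigma>0$ are continuous, and both boundaries are natural. The generator, scale density and speed measure are
$$\mathcal A=\tfrac12\sigma^2\frac{d^2}{dx^2}+\mu\frac d{dx},\qquad S'(x)=\exp\Big(-\int^x\frac{2\mu}{\sigma^2}\Big),\qquad dm=m'\,dx=\frac{2\,dx}{\sigma^2S'} .$$

We need two classical formulas [5, Chapter II]. For $q>0$ let $\psi_q$ and $\varphi_q$ be the positive fundamental solutions of $\mathcal Af=qf$, with $\psi_q'>0>\varphi_q'$. If $\tau_x$ is the hitting time of $x$, then
$$\mathbb E_z\big[e^{-q\tau_x};\tau_x<\infty\big]=\begin{cases}\psi_q(z)/\psi_q(x),&z\le x,\\ \varphi_q(z)/\varphi_q(x),&z\ge x.\end{cases}\tag{1}$$

Write $(R_qf)(x)=\mathbb E_x\int_0^\infty e^{-qt}f(X_t)\,dt$, and let $\mathcal L_1^q$ be the class of $f$ for which $R_q|f|$ is finite. These classes increase with $q$, and $R_q1=1/q$. We set $R_\infty=0$. For $f\ge0$ or $f\in\mathcal L^q_1$,
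$$B_q\,(R_qf)(x)=\varphi_q(x)\int_l^x\psi_qf\,dm+\psi_q(x)\int_x^u\varphi_qf\,dm,\tag{2}$$
where $B_q=(\psi_q'\varphi_q-\varphi_q'\psi_q)/S'$ is a positive constant.

For continuous $f\in\mathcal L_1^q$, differentiating (2) gives $(q-\mathcal A)R_qf=f$ and, at each $x$,
$$\frac{\psi_q'\,R_qf-\psi_q\,(R_qf)'}{S'}=\int_l^x\psi_qf\,dm,\qquad \frac{\varphi_q\,(R_qf)'-\varphi_q'\,R_qf}{S'}=\int_x^u\varphi_qf\,dm.\tag{3}$$
The choice $f=1$ shows that $\psi_q'(x)/S'(x)=q\int_l^x\psi_q\,dm$.

## 3. The control problems

The controlled state follows
$$dX^D_t=\mu(X^D_t)\,dt+\sigma(X^D_t)\,dW_t-dD_t .$$
In the singular problems $D$ is adapted, non-negative, non-decreasing and right-continuous. In the constrained problems $D_t=\int_{[0,t)}\eta_s\,dN_s$, where $\eta\ge0$ is predictable and $N$ is an independent Poisson process of rate $\lambda$. Given a running cost $\pi$ and a unit cost $\gamma>0$, one minimizes
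$$\mathbb E_x\int_0^\infty e^{-rt}\big(\pi(X^D_t)\,dt+\gamma\,dD_t\big)\qquad\text{or}\qquad\liminf_{T\to\infty}\frac1T\,\mathbb E_x\int_0^T\big(\pi(X^D_t)\,dt+\gamma\,dD_t\big).$$

As in the introduction, a problem is labelled by $p=(r,\lambda)\in[0,\infty)\times(0,\infty]$. The *net cost rate* $\theta_r$ and an envelope $h$ are defined by
$$\theta_r(x)=\pi(x)+\gamma\big(\mu(x)-rx\big),\qquad h(x)=1+|x|+|\theta_0(x)| .$$
The function $\theta_0$ is called $\pi_\mu$ in [9].

**Assumption 1.**

1. The cost $\pi$ is continuous.
2. We have $h\in\mathcal L_1^q$ for each $q\in\{r,r+\lambda\}$ with $0<q<\infty$.
3. For some $x_r^*\in[l,u)$, the function $\theta_r$ is strictly decreasing on $(l,x_r^*)$ and strictly increasing on $(x^*_r,u)$.

**Assumption 2** (imposed only when $r=0$).

1. We have $\int_l^x(1+|\theta_0|)\,dm<\infty$ for $x\in\mathcal I$.
2. We have $S'(x)\to\infty$ as $x\downarrow l$.

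For $r>0$, Assumption 1(2) is the condition $\theta_r,\mathrm{id}\in\mathcal L_1^r$ of [9]. For $p=(0,\lambda)$ it follows from that condition at any discount rate not exceeding $\lambda$. It therefore holds along each of the limits in [9].

Assumption 2(1) forces $S(l+)=-\infty$, since otherwise $l$ would be regular rather than natural. Thus $\mathbb P_z(\tau_x<\infty)=1$ for $z<x$, and the first line of (1) extends to $q=0$ with
$$\psi_0:=1 .$$
This takes the place of recurrence.

We quote the known solutions as they are collected in [9, Section 3]. There it is also required that $\pi$ be non-negative and non-decreasing, that $\theta_r(u-)\ge0$ and, for Theorem 4, that $\pi(x)\ge K(x^\alpha-1)$ for some $K,\alpha>0$. Each statement presupposes that its threshold exists in $\mathcal I$.

**Theorem 1** (Discounted singular problem [1, 4]). *It is optimal to reflect the state at the point $y_s^*$ satisfying $\int_l^{y_s^*}\psi_r\,(\theta_r-\theta_r(y_s^*))\,dm=0$. The value is the continuous function*
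$$V_s(x)=\begin{cases}\gamma x+\theta_r(y_s^*)/r,&x\ge y_s^*,\\[2pt] (R_r\pi)(x)-\dfrac{(R_r\pi)'(y_s^*)-\gamma}{\psi_r'(y_s^*)}\,\psi_r(x),&x<y_s^*.\end{cases}$$

**Theorem 2** (Ergodic singular problem [2, 3]). *It is optimal to reflect the state at the point $b_s^*$ satisfying $\int_l^{b_s^*}(\theta_0-\theta_0(b_s^*))\,dm=0$. The value is $\beta_s=\theta_0(b_s^*)$.*

**Theorem 3** (Discounted constrained problem [8]). *There is a threshold $y^*$ such that it is optimal to move the state to $y^*$ whenever a jump of $N$ finds it above $y^*$. The value is the continuous function*
$$V(x)=\begin{cases}\gamma x+(R_{r+\lambda}\theta_r)(x)-\dfrac{(R_{r+\lambda}\theta_r)'(y^*)}{\varphi_{r+\lambda}'(y^*)}\,\varphi_{r+\lambda}(x)+A,&x\ge y^*,\\[8pt] \gamma x+(R_r\theta_r)(x)-\dfrac{(R_r\theta_r)'(y^*)}{\psi_r'(y^*)}\,\psi_r(x),&x<y^*,\end{cases}$$
*where*
$$A=\frac\lambda r\Big[(R_{r+\lambda}\theta_r)(y^*)-\frac{(R_{r+\lambda}\theta_r)'(y^*)}{\varphi'_{r+\lambda}(y^*)}\,\varphi_{r+\lambda}(y^*)\Big].$$

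**Theorem 4** (Ergodic constrained problem [10, Proposition 2]). *A policy of the same form is optimal. Its threshold $b^*$ and the value $\beta$ satisfy*
$$\beta=\frac{\int_l^{b^*}\theta_0\,dm}{m(l,b^*)}=\frac{\int_{b^*}^u\varphi_\lambda\theta_0\,dm}{\int_{b^*}^u\varphi_\lambda\,dm}.$$

The extra conditions listed before Theorem 1 play no further role. We use only the conclusions.

**Assumption 3.** Problem $p$ has the solution described in the corresponding theorem above, with its threshold in $\mathcal I$.

**Remark 1.** Assumption 3 is implicit in [9], whose results are about these thresholds and values. It excludes data for which the formulas are undefined. For instance, if $\theta_r$ is increasing, the threshold equations have no solution in $\mathcal I$.

This is also why we admit $l=-\infty$ and non-monotone $\pi$, as the examples in [9] do. If $l$ is finite, $\pi$ is non-decreasing and Assumption 2 holds, then $\theta_0$ cannot decrease near $l$. Otherwise $\mu$ would decrease there, so $S'(l+)=\infty$ would give $\mu\ge\varepsilon>0$ near $l$. Then $1/S'(x)=\int_l^x\mu\,dm\ge\varepsilon\,m(l,x)$ near $l$, and $l$ would be an entrance boundary.

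From now on, Assumptions 1–3 are in force for every pair $p$ that occurs. Write $y_p$ for the optimal threshold and, when $r>0$, write $V_p$ for the value function. Put
$$c_p=r\big(V_p(y_p)-\gamma y_p\big)\quad(r>0),\qquad c_{(0,\lambda)}=\beta\quad(\lambda<\infty),\qquad c_{(0,\infty)}=\beta_s .$$
Finally, let $v_p$ be the solution on $\mathcal I$ of the linear initial value problem
$$(r-\mathcal A)v=\theta_r-c_p,\qquad v(y_p)=v'(y_p)=0.\tag{4}$$

**Lemma 1.** *Let $y=y_p$ and $f=\theta_r-c_p$. Then*
$$\int_l^y\psi_rf\,dm=0\qquad\text{and}\qquad\begin{cases}\int_y^u\varphi_{r+\lambda}f\,dm=0,&\lambda<\infty,\\ f(y)=0,&\lambda=\infty.\end{cases}\tag{5}$$
*If $r>0$, then for all $x\in\mathcal I$,*
$$\Big|V_p(x)-\gamma x-\frac{c_p}r-v_p(x\wedge y)\Big|\le(R_{r+\lambda}|f|)(x).\tag{6}$$

*Proof.* In Theorems 1, 2 and 4, the equations (5) restate the threshold condition.

Let $r>0$ and $w(x)=V_p(x)-\gamma x-c_p/r$, so that $w$ is continuous and $w(y)=0$. The formulas in Theorems 1 and 3 give $(r-\mathcal A)w=f$ on $(l,y)$ and $w'(y\pm)=0$. Hence $w=v_p$ on $(l,y]$, which proves (6) there. If $\lambda=\infty$, then $w=0$ on $[y,u)$ and we are done.

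Let $\lambda<\infty$ and $q=r+\lambda$. Putting $x=y$ in Theorem 3 gives $c_p/r=qA/\lambda$, that is, $A=c_p/r-c_p/q$. So there are constants $\kappa_1,\kappa_2$ with
$$w=R_rf-\kappa_1\psi_r\ \text{ on }(l,y],\qquad w=R_qf-\kappa_2\varphi_q\ \text{ on }[y,u).$$
Both expressions vanish at $y$ together with their derivatives. The corresponding Wronskians in (3) therefore vanish at $y$, and this is (5). Moreover $\kappa_2=(R_qf)(y)/\varphi_q(y)$. By (1) and the strong Markov property,
$$w(x)=\mathbb E_x\int_0^{\tau_y}e^{-qt}f(X_t)\,dt,\qquad x\ge y,$$
which gives (6) on $[y,u)$. ∎

## 4. Main results

Define a weight and the corresponding average of $\theta_r$ by
$$k_p(z,x)=\begin{cases}\psi_r(z)/\psi_r(x),&z\le x,\\ \varphi_{r+\lambda}(z)/\varphi_{r+\lambda}(x),&z>x,\end{cases}\qquad\quad C_p(x)=\frac{\int_{\mathcal I}k_p(z,x)\,\theta_r(z)\,m(dz)}{\int_{\mathcal I}k_p(z,x)\,m(dz)} .$$
For $\lambda=\infty$ the second line of $k_p$ is read as $0$, in agreement with (1). The integrals converge by (2) and Assumptions 1(2) and 2(1).

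**Lemma 2.** *The function $C_p$ is strictly decreasing on $(l,y_p]$ and strictly increasing on $[y_p,u)$, and $C_p(y_p)=c_p$.*

*Proof.* For a constant $c$ put $f=\theta_r-c$ and
$$F_-(x)=\int_l^xk_p(\cdot,x)f\,dm,\qquad F_+(x)=\int_x^uk_p(\cdot,x)f\,dm,\qquad F=F_-+F_+ .$$
Let $a_-=\psi_r'/\psi_r\ge0$ and, for $\lambda<\infty$, let $a_+=-\varphi_{r+\lambda}'/\varphi_{r+\lambda}>0$. Then
$$F_-'=fm'-a_-F_-,\qquad F_+'=-fm'+a_+F_+\quad(\lambda<\infty).$$
The function $F$ equals $C_p-c$ times the denominator of $C_p$, which is positive and $C^1$. Thus $y$ is a critical point of $C_p$ with value $c$ exactly when $F(y)=F'(y)=0$. We show that every such point is a strict local minimum.

Let $\lambda<\infty$. Then $F'=a_+F_+-a_-F_-$, so the condition is equivalent to $F_-(y)=F_+(y)=0$. It forces $f$ to have a zero on each side of $y$, whence $f(y)<0$ by Assumption 1(3). Therefore
$$F''(y)=-\big(a_-(y)+a_+(y)\big)f(y)\,m'(y)>0 .$$

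Let $\lambda=\infty$. Then $F=F_-$, and the condition is equivalent to $F_-(y)=f(y)=0$. It forces $f$ to have a second zero below $y$, so $f$ passes from negative to positive at $y$. Therefore $\psi_r(x)F(x)=\int_y^x\psi_rf\,dm>0$ for $x\ne y$ near $y$.

In both cases $C_p>c$ in a punctured neighbourhood of $y$. Between two strict local minima there would be a local maximum, so $C_p$ has at most one critical point. By (5), the point $y_p$ is critical with value $c_p$. The lemma follows. ∎

In the next three propositions $p_n=(r_n,\lambda_n)$ tends to $p=(r,\lambda)$ in $[0,\infty)\times(0,\infty]$.

**Proposition 1.** *Let Assumptions 1–3 hold for $p$ and each $p_n$. If $x_n\to x$ in $\mathcal I$, then $C_{p_n}(x_n)\to C_p(x)$.*

*Proof.* Put $k_n(z)=k_{p_n}(z,x_n)$ and fix $z\ne x$. For small $\varepsilon>0$ and large $n$, monotonicity places $k_n(z)$ between the two numbers $k_{p_n}(z,x\pm\varepsilon)$. These tend to $k_p(z,x\pm\varepsilon)$, because for distinct points the left side of (1) is continuous in $q\in[0,\infty]$. Letting $\varepsilon\to0$ gives $k_n(z)\to k_p(z,x)$.

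To dominate, choose $[a,b]\subset\mathcal I$ containing all $x_n$. Let $s$ be the least of the numbers $r,r_n$, and let $q$ be the least of the numbers $r+\lambda,r_n+\lambda_n$. Both minima are attained, since the sequences converge. If $r>0$, we discard finitely many terms so that $s>0$. By (1),
$$k_n\le\bar k:=\begin{cases}\psi_s/\psi_s(a)&\text{on }(l,a),\\ 1&\text{on }[a,b],\\ \varphi_q/\varphi_q(b)&\text{on }(b,u),\end{cases}$$
where the last line is $0$ if $q=\infty$. Also $1+|\theta_{r_n}|$ is at most a fixed multiple of $h$. Unless $r=0$ and $l=-\infty$, the function $\bar kh$ is $m$-integrable by (2) and Assumptions 1(2) and 2(1). Dominated convergence in the numerator and denominator then proves the claim.

If $r=0$ and $l=-\infty$, the same argument covers everything except the term $\gamma r_nz$ of $\theta_{r_n}$ on a half-line $(-\infty,d)$, where $d<a\wedge0$ is arbitrary. Write $|z|=|d|+(d-z)$ there. For $r_n>0$, Tonelli's theorem and (3) with $f=1$ give
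$$r_n\int_{-\infty}^d|z|\,k_n\,dm\le r_n|d|\,m(-\infty,d)+\int_{-\infty}^d\frac{\psi_{r_n}'(t)}{\psi_{r_n}(d)\,S'(t)}\,dt .$$
The first term tends to $0$. The second is at most $\sup_{t\le d}1/S'(t)$, which tends to $0$ as $d\to-\infty$ by Assumption 2(2). ∎

**Proposition 2** (Convergence of the thresholds). *Let Assumptions 1–3 hold for $p$ and each $p_n$. Then $y_{p_n}\to y_p$ and $c_{p_n}\to c_p$. In particular,*
$$y^*\xrightarrow{\lambda\to\infty}y_s^*,\qquad b^*\xrightarrow{\lambda\to\infty}b_s^*,\qquad y_s^*\xrightarrow{r\to0}b_s^*,\qquad y^*\xrightarrow{r\to0}b^* .$$

*Proof.* For small $\varepsilon>0$, Lemma 2 gives $C_p(y_p)<C_p(y_p\pm\varepsilon)$. By Proposition 1, also $C_{p_n}(y_p)<C_{p_n}(y_p\pm\varepsilon)$ for large $n$. Since $C_{p_n}$ decreases up to $y_{p_n}$ and increases after it, this forces $|y_{p_n}-y_p|<\varepsilon$. A second use of Proposition 1 gives $c_{p_n}=C_{p_n}(y_{p_n})\to C_p(y_p)=c_p$. ∎

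**Proposition 3** (Convergence of the values). *Let Assumptions 1–3 hold for $p$ and each $p_n$. If $r>0$ and $\lambda=\infty$, then $V_{p_n}\to V_p$. If $r=0$ and all $r_n>0$, then $r_nV_{p_n}\to c_p$. Both limits are locally uniform on $\mathcal I$. Together with Proposition 2, this gives*
$$V(x)\xrightarrow{\lambda\to\infty}V_s(x),\qquad\beta\xrightarrow{\lambda\to\infty}\beta_s,\qquad rV_s(x)\xrightarrow{r\to0}\beta_s,\qquad rV(x)\xrightarrow{r\to0}\beta .$$

*Proof.* The limit $\beta\to\beta_s$ is a case of $c_{p_n}\to c_p$.

The solution of the linear problem (4) depends continuously on $(r,c_p,y_p)$. By Proposition 2, therefore, $v_{p_n}(x\wedge y_{p_n})\to v_p(x\wedge y_p)$ locally uniformly. The right side of (6) for $p_n$ is at most a fixed multiple of $R_{r_n+\lambda_n}h$. The continuous functions $R_qh$ decrease to $0$ as $q\uparrow\infty$. Hence this bound is locally bounded uniformly in $n$, and by Dini's theorem it tends to $0$ locally uniformly if $\lambda=\infty$.

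If $r>0$ and $\lambda=\infty$, letting $n\to\infty$ in (6) gives
$$V_{p_n}(x)\to\gamma x+\frac{c_p}r+v_p(x\wedge y_p)=V_p(x),$$
where the equality is (6) for $p$. If $r=0$, then (6) shows that $V_{p_n}-c_{p_n}/r_n$ is locally bounded uniformly in $n$. Multiplying by $r_n$ gives $r_nV_{p_n}\to c_p$. ∎

Propositions 2 and 3 contain the eight limits of [9], without the hypothesis of recurrence. Taking $p=(0,\infty)$ shows in addition that $y^*\to b_s^*$ and $rV\to\beta_s$ when $r\to0$ and $\lambda\to\infty$ together, at any relative speed.

## 5. Illustration

Take the drifted Brownian motion of [9, Section 5.1], with $\mathcal I=\mathbb R$, constant drift $\mu>0$, $\sigma=1$ and $\pi(x)=x^2$. The process is transient, but Assumptions 1 and 2 hold for every $p$. Put
$$s_-=\frac1{\sqrt{\mu^2+2r}+\mu},\qquad s_+=\frac1{\sqrt{\mu^2+2(r+\lambda)}-\mu},$$
with $s_+=0$ for $\lambda=\infty$.

The density $k_p(z,x)m'(z)$ is proportional to $e^{(z-x)/s_-}$ for $z<x$ and to $e^{-(z-x)/s_+}$ for $z>x$, with the same factor on both sides. After normalization it is the density of $x-s_-E_1+s_+E_2$, where $E_1,E_2$ are independent standard exponential variables. Since $\theta_r(z)=z^2+\gamma(\mu-rz)$, we obtain the parabola
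$$C_p(x)=\Big(x-\frac{\gamma r}2-s_-+s_+\Big)^2+s_-^2+s_+^2+\gamma\mu-\frac{\gamma^2r^2}4 .$$

By the proof of Lemma 2, its vertex is the unique solution of (5):
$$y_p=\frac{\gamma r}2+s_--s_+,\qquad c_p=s_-^2+s_+^2+\gamma\mu-\frac{\gamma^2r^2}4 .$$
For $r>0$ this recovers the two thresholds computed in [9]. Both expressions are continuous on all of $[0,\infty)\times(0,\infty]$, including the edge $r=0$, where the recurrence hypothesis of [9] would exclude this example.

## References

Statement numbers in [9] and [10], and the description of the proof in [9], refer to the arXiv versions.

[1] Alvarez, L. H. R., Singular stochastic control, linear diffusions, and optimal stopping: a class of solvable problems, *SIAM J. Control Optim.* 39, 1697–1710, 2001.

[2] Alvarez, L. H. R., A class of solvable stationary singular stochastic control problems, arXiv:1803.03464, 2018.

[3] Alvarez, L. H. R. and Hening, A., Optimal sustainable harvesting of populations in random environments, arXiv:1807.02464, 2018.

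[4] Alvarez, L. H. R. and Lempa, J., On the optimal stochastic impulse control of linear diffusions, *SIAM J. Control Optim.* 47, 703–732, 2008.

[5] Borodin, A. N. and Salminen, P., *Handbook of Brownian Motion – Facts and Formulae*, 2nd edition, Birkhäuser, Basel, 2002.

[6] Karatzas, I., A class of singular stochastic control problems, *Adv. Appl. Probab.* 15, 225–254, 1983.

[7] Lange, R.-J. and Ralph, D., Poisson optimal stopping and its high-intensity limit, arXiv:2612.14872, 2026.

[8] Lempa, J., Bounded variation control of Itô diffusions with exogenously restricted intervention times, *Adv. Appl. Probab.* 46, 102–120, 2014.

[9] Lempa, J. and Saarinen, H., On asymptotic relations between singular and constrained control problems of one-dimensional diffusions, arXiv:1909.06115, 2019. Published as: A note on asymptotics between singular and constrained control problems of one-dimensional diffusions, *Acta Appl. Math.* 181, article 13, 2022.

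[10] Lempa, J. and Saarinen, H., Ergodic control of diffusions with random intervention times, *J. Appl. Probab.* 58, 1–21, 2021; arXiv:1909.05047.

[11] Saarinen, H., Two-sided Poisson control of linear diffusions, *Stochastics*, doi:10.1080/17442508.2023.2256923, 2023.

[12] Saarinen, H., Barrier strategies in discounted and ergodic singular control problems, arXiv:2612.36739, 2026.

[13] Wang, H., Some control problems with random intervention times, *Adv. Appl. Probab.* 33, 404–422, 2001.
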